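\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\pr}{{\rm pr}}
\newcommand{\var}{{\rm var}}
\newcommand{\sign}{{\rm sign}}
\newcommand{\wh}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A corrected class of quasi-independence tests for data whose censoring depends on the truncation time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choi, Tsai and Paik derived a chi-squared null limit for a general class of quasi-independence tests for left-truncated right-censored data. Unless the follow-up times enter through the sign function, their theorem also requires the censoring time to be quasi-independent of the truncation time. We remove this requirement by an explicit correction of the statistic. The correction has no tuning parameter, and it vanishes for uncensored samples and for the sign function. For bounded and rank scores, we bound the error of the null approximation uniformly over all truncation, failure and censoring distributions. When the extra requirement does hold, the corrected statistic estimates the same parameter as the original one, and its Pitman efficiency relative to the original is a constant that does not depend on the alternative. This constant is at least one, can be arbitrarily large, and cannot be uniformly improved.

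\medskip
\noindent{\bf Keywords:} Conditional product-moment correlation; Conditional Spearman correlation; Left-truncation; Pitman efficiency; Quasi-independence; Right-censoring.
\end{abstract}

\section{Introduction}

A prevalent cohort contains only those subjects who survive until they can be recruited. The product-limit estimator and the Cox model allow for this left truncation by delaying entry into the risk set. They are justified when the truncation and failure times are quasi-independent, that is, when their joint law factorizes on the observable region (Tsai, 1990). Such cohorts are usually right-censored as well, and the censoring time tends to be closely tied to the truncation time. In the Channing House study, for instance, the age at censoring is the age at entry plus a follow-up period limited by the closing date.

Tsai (1990) and Martin and Betensky (2005) tested quasi-independence with a conditional Kendall's tau. Jones and Crowley (1992) used Cox score statistics, and Chen et al.\ (1996) used a conditional product-moment correlation for uncensored data. Choi, Tsai and Paik (2019) placed these statistics in one class, indexed by two skew-symmetric functions, which also contains a conditional Spearman correlation. Their Theorem 2 gives the null limit under censoring if the follow-up times enter through the sign function, or if censoring and truncation are quasi-independent. For the Channing House data they rejected the latter condition, with $p<10^{-7}$ among women, and so had to discard the product-moment and Spearman tests. Two questions arise. Can the whole class be made valid without this condition? If it can, what is the cost in power when the condition holds?

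We show that the whole class can be made valid, and that power is gained. Each statistic splits exactly into a sum over failure times and a sum over censoring times. The first sum is asymptotically centered and normal under the null hypothesis, however the censoring depends on the truncation time. The second sum needs the extra condition, and under that condition it contributes only noise. We therefore delete it. The result covers data-dependent scores, including ranks and association measures of any degree, and it comes with an error bound for every sample size. No lower bound on the probability of being at risk is assumed.

Section \ref{sec:existing} fixes notation and reviews earlier work. Section \ref{sec:class} defines the corrected class and gives its null distribution. Section \ref{sec:are} compares its efficiency with that of the original class, and Section \ref{sec:end} concludes. All proofs are in the Appendix.

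\section{Existing methods}\label{sec:existing}

Write $L$, $X$ and $C$ for the nonnegative truncation, failure and censoring times. All probabilities refer to the sampled population, in which $L<X$. We observe $n\ge3$ independent copies $O_i=(L_i,T_i,\delta_i)$ of $(L,T,\delta)$, where $T=\min(X,C)$ and $\delta=I(X\le C)$. We call $L$ the entry time and $T$ the exit time. The laws of $X$ and $C$ given $L$ are continuous, $C=\infty$ is allowed, and the law of $L$ is arbitrary. Put $Y_i(t)=I(L_i<t\le T_i)$ and $Y(t)=\sum_iY_i(t)$. Quasi-independence is the hypothesis
\[
H_0:\quad \pr(X>x\mid L)=S_1(x)/S_1(L),\qquad x\ge L,
\]
for some continuous survival function $S_1$. The two usual assumptions are always in force.

\begin{assumption}\label{A1}
Given $L$, the times $X$ and $C$ are independent.
\end{assumption}
\begin{assumption}\label{A2}
$\pr(L<C)=1$.
\end{assumption}

\subsection{The class of Choi, Tsai and Paik}

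Let $Q_{ij}=\delta_iI(L_j<T_i<T_j)$. Subjects $i$ and $j$ are comparable if $Q_{ij}+Q_{ji}=1$, and $V_n=\sum_{i,j}Q_{ij}$ is the number of comparable pairs. By a \emph{kernel} we mean a measurable function $k(l,l',s,t)$, defined for $s<t$, such that $k(l,l',s,t)=-k(l',l,s,t)$. We set $k=0$ for $s\ge t$, and put
\[
K_{ij}=Q_{ij}\,k(L_i,L_j,T_i,T_j),\qquad U=\sum_{i,j}K_{ij},\qquad \wh\kappa=U/V_n .
\]
The statistic $\wh\kappa$ estimates $\kappa=EK_{12}/EQ_{12}$. Choi et al.\ (2019) take $k=g(l,l')h(s,t)$ with $g$ and $h$ skew-symmetric, and they impose a third assumption.

\begin{assumption}\label{A3}
At least one of the following holds.

(3A) On $s<t$, the kernel does not depend on $t$. This includes their case $h(s,t)=\sign(s-t)$.

(3B) $\pr(C>x\mid L)=S_0(x)/S_0(L)$ for $x\ge L$, for some continuous survival function $S_0$.
\end{assumption}

In this notation, their Theorem 2 says that $U^2/(n^3\varphi)$ converges in law to $\chi_1^2$ under $H_0$ and Assumption \ref{A3}, where $\varphi=E\{(K_{12}+K_{21})(K_{13}+K_{31})\}$. The conditions $EK_{12}^2<\infty$ and $\varphi>0$ are implicit. They point out that without Assumption \ref{A3} the product-moment parameter $\kappa$ is in general nonzero under $H_0$. The test then rejects a true hypothesis with probability tending to one, so the statistic itself has to be changed.

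\subsection{Weighted score tests and omnibus tests}

Score statistics with predictable weights (Jones and Crowley, 1992) are martingales under $H_0$ and do not need (3B). Emura and Wang (2010) studied a log-rank type class that contains the conditional Kendall's tau. Fern\'andez et al.\ (2020) maximized such statistics over a ball of a reproducing kernel Hilbert space. Their test is omnibus and does not need (3B), and their limit theorem concerns a fixed null law. Chiou et al.\ (2018) and Tenzer et al.\ (2022) gave resampling tests aimed at non-monotone dependence. Austin and Betensky (2014) reweighted the conditional Kendall's tau by estimated censoring probabilities.

Thus tests that are valid without (3B) are known. To our knowledge, however, no earlier result extends the product-moment test, the Spearman test, or a general member of the class above to arbitrary $L$-dependent censoring. Nor do we know of a test shown to dominate them under (3B).

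\subsection{Related techniques}

We borrow several ideas. Under quasi-independence, each exit can be viewed as a uniform draw from the risk set (Tsai, 1990; Efron and Petrosian, 1992). The passage from scores to hazard weights is classical for linear statistics (Prentice and Marek, 1979; Efron and Johnstone, 1990). Removing a censoring martingale to reduce variance is a principle of Robins and Rotnitzky (1992). Leave-one-out and leave-two-out arguments were used for non-predictable integrands by Mammen and Nielsen (2007), and for cross-validation by Kumar et al.\ (2013) and Bayle et al.\ (2020). The main new ingredient is a deterministic deletion inequality for the product-limit estimator under delayed entry, Lemma \ref{lem:del}. It lets these arguments work however small the risk sets become.

\section{A corrected class of quasi-independence tests}\label{sec:class}

A comparable pair $(i,j)$ is formed when $i$ fails, but its value $K_{ij}$ is not known until $j$ exits. Censoring affects the statistic during this waiting period. We forecast the value of each pair when it is formed, revise the forecast at every later exit, and discard the revisions that are caused by censoring.

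\subsection{The corrected statistic}

If $L_j<t<T_j$ for some $j$, let $\wh F_t$ be the probability measure with masses
\begin{equation}\label{eq:F}
\wh F_t\{T_r\}=\frac1{Y(T_r)}\prod_{q:\,t<T_q<T_r}\Big\{1-\frac1{Y(T_q)}\Big\},\qquad T_r>t.
\end{equation}
Otherwise let $\wh F_t=0$. This is the product-limit estimator for the \emph{exit} time beyond $t$, with failures and censorings counted alike. For $l<t$, define
\begin{align}
\wh\Delta(l,t)&=\sum_i\delta_iI(l<T_i<t)\Big\{k(L_i,l,T_i,t)-\int k(L_i,l,T_i,u)\,\wh F_t(du)\Big\},\nonumber\\
\wh a_0(l,t)&=\wh\Delta(l,t)-\frac1{Y(t)}\sum_jY_j(t)\wh\Delta(L_j,t),\label{eq:scores}\\
\wh a_1(l,t)&=\wh a_0(l,t)+\sum_jY_j(t)\int k(l,L_j,t,u)\,\wh F_t(du).\nonumber
\end{align}
Here and below, $0/0=0$. The score $\wh a_0(l,t)$ is the net revision when a subject with entry time $l$ exits at $t$. The score $\wh a_1(l,t)$ adds the forecasts for the new pairs that a failure creates. By skew-symmetry, both scores are centered in every risk set:
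\begin{equation}\label{eq:center}
\sum_jY_j(t)\,\wh a_e(L_j,t)=0,\qquad e=0,1.
\end{equation}
The Appendix verifies the exact identity
\begin{equation}\label{eq:split}
U=U_1+U_0,\qquad U_e=\sum_iI(\delta_i=e)\,\wh a_e(L_i,T_i).
\end{equation}
We propose the estimator and standard error
\[
\widetilde\kappa=U_1/V_n,\qquad \wh s/V_n,\qquad\text{where}\quad \wh s^{\,2}=\sum_i\delta_i\,\wh a_1(L_i,T_i)^2 .
\]
The \emph{corrected test} rejects $H_0$ when $|U_1|>z_{\alpha/2}\wh s$, with $z_{\alpha/2}$ the upper normal quantile.

If no observation is censored, then $U_0=0$ and $\widetilde\kappa=\wh\kappa$. The same holds under (3A). Indeed, either $\wh F_{T_i}$ is a probability and $\wh\Delta(\cdot,T_i)=0$, or $i$ is alone at risk, and in both cases $\wh a_0(L_i,T_i)=0$.

\subsection{Null distribution under arbitrary censoring}

To include ranks, we let the kernel depend on the data. Suppose that a rule assigns a kernel $k_J$ to each subsample $J$. The rule may use $n$ and the observations in $J$, measurably, but not their labels. We call it \emph{$B$-stable} if
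\[
\sup|k_J|\le B,\qquad \sup|k_J-k_{J\setminus\{q\}}|\le B/n\qquad\text{for all $J$ and $q\in J$}.
\]
The statistics are computed with the full-sample kernel, written $k_n$. A fixed kernel bounded by $B$ is $B$-stable.

\begin{theorem}\label{thm:unif}
There is an absolute constant $c$ with the following property. Let the kernel be $B$-stable, let $H_0$ hold, and put $s_n^2=E\wh s^{\,2}$. If $s_n>0$, then
\begin{equation}\label{eq:BE}
\sup_x\big|\pr(U_1/\wh s\le x)-\Phi(x)\big|\le c\Big(\frac{Bn\log n}{s_n}\Big)^{2/3}.
\end{equation}
Moreover, for every $\tau\ge1$ and whatever the value of $s_n$,
\begin{equation}\label{eq:guard}
\pr\big(|U_1|>z_{\alpha/2}\wh s,\ \ \wh s\ge\tau Bn\log n\big)\le\alpha+c\,\tau^{-2/3}.
\end{equation}
\end{theorem}

Assumption \ref{A3} is not used. In nondegenerate cases $s_n$ has order $n^{3/2}$, and the error in \eqref{eq:BE} is $O\{n^{-1/3}(\log n)^{2/3}\}$. The difficulty in the proof is that $\wh F_t$ uses the data after $t$, so $U_1$ is not a martingale integral. We show that it nevertheless differs from a sum of independent centered variables by $O(Bn\log n)$ in $L^2$. The forecasts need not be correct for any individual subject.

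We next give the limit for a fixed law, allowing unbounded kernels. Put $y(t)=\pr(L<t\le T)$ and $A(du)=\pr(T\in du)/y(u)$. When $y(t)>0$, let $F_t$ be the law on $(t,\infty)$ with survival function $\exp\{-A(t,u]\}$. The population versions of \eqref{eq:scores} are
\begin{align*}
\Delta(l,t)&=E\Big[\delta I(l<T<t)\Big\{k(L,l,T,t)-\int k(L,l,T,u)F_t(du)\Big\}\Big],\\
a_0(l,t)&=\Delta(l,t)-E\{\Delta(L,t)\mid L<t\le T\},\\
a_1(l,t)&=a_0(l,t)+E\Big\{I(L<t\le T)\int k(l,L,t,u)F_t(du)\Big\}.
\end{align*}
Let $\sigma_e^2=E\{I(\delta=e)a_e(L,T)^2\}$.

\begin{theorem}\label{thm:main}
Suppose that one of the following holds.
\begin{itemize}
\item[(a)] The kernels are $B$-stable with $B$ fixed, and there is a bounded kernel $k$ such that $(k_n-k)(L_1,L_2,T_1,T_r)\to0$ in probability for $r=2,3$.
\item[(b)] The kernel is fixed and $|k(l,l',s,t)|\le G(l)+G(l')+G(s)+G(t)$, where $G\ge0$ and $E\{G(L)^p+G(T)^p\}<\infty$ for some $p>2$.
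\item[(c)] The kernel is fixed, $EK_{12}^2<\infty$, and Assumption \ref{A3} holds.
\end{itemize}
If $H_0$ holds and $\sigma_1^2>0$, then $U_1^2/\wh s^{\,2}$ converges in law to $\chi_1^2$.
\end{theorem}

Cases (a) and (b) place no restriction on how $C$ depends on $L$. Case (c) shows that no extra moments are needed in the setting of the original theorem.

\subsection{New test statistics}

\begin{example}\label{ex:pearson}
The kernel $(l-l')(s-t)$ gives a conditional product-moment test. It satisfies (b) with $G(x)=x^2$ whenever $T$ has a finite moment of some order above four. For uncensored samples, $\widetilde\kappa$ is the statistic of Chen et al.\ (1996).
\end{example}

\begin{example}\label{ex:spearman}
Let $R^L_J(l)=n^{-1}\sum_{j\in J}I(L_j\le l)$, and define $R^T_J$ in the same way from the exit times. The kernel $\{R^L_J(l)-R^L_J(l')\}\{R^T_J(s)-R^T_J(t)\}$ gives a conditional Spearman test. It is $2$-stable, and it satisfies (a) by the Glivenko--Cantelli theorem. No moment condition is needed.
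\end{example}

\begin{example}\label{ex:general}
Choi et al.\ (2019) asked which association measures for complete data can be adapted to truncated survival data. Let $W\{(l_1,x_1),\dots,(l_m,x_m)\}$ be bounded and symmetric, of any degree $m\ge2$, with mean zero under every product law. Its version for truncated data is the sum of $W$ over the $m$-tuples with $\max L_i<\min X_i$. Appendix B constructs a kernel satisfying (a) for which $n^{m-2}U$ equals this sum on uncensored samples. Hence every such measure has an extension to censored data that obeys Theorems \ref{thm:unif} and \ref{thm:main}.
\end{example}

\section{Asymptotic relative efficiencies}\label{sec:are}

We now assume (3B), so that both tests are valid. Fix a null law and let $\Gamma_e=-\log S_e$. Keep the law of $(L,C)$ fixed, and let the hazard of $X$ given $L$ be
\[
H_1^n:\quad\{1+n^{-1/2}b_n(L,t)\}\,\Gamma_1(dt).
\]
Here $\sup|b_n|=o(n^{1/2})$ and $E\{\delta(b_n-b)^2(L,T)\}\to0$, where $E\{\delta b(L,T)^2\}<\infty$. Every square-integrable direction $b$ arises in this way, by clipping $b$ at $\pm n^{1/4}$. Put $\theta=E\{\delta\,a_1(L,T)b(L,T)\}$.

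\begin{theorem}\label{thm:power}
Suppose that (3B) and one of (a)--(c) hold. In (i) and (ii), let the fixed law satisfy $H_0$ with $\sigma_1>0$.
\begin{itemize}
\item[(i)] We have $\varphi=\sigma_0^2+\sigma_1^2$. Under $H_1^n$, in law,
\[
U_1/\wh s\to N(\theta/\sigma_1,1),\qquad U/(n^3\varphi)^{1/2}\to N(\theta/\varphi^{1/2},1).
\]
In every direction with $\theta\ne0$, the Pitman efficiency of the corrected test relative to the original test is therefore
\begin{equation}\label{eq:are}
1+\sigma_0^2/\sigma_1^2 .
\end{equation}
It equals one only if $U-U_1=o_p(n^{3/2})$, in which case the tests are asymptotically the same.
\item[(ii)] Let $\lambda>0$. Among all tests whose limiting size at the null law is at most $\alpha$, the corrected test has the largest limiting power averaged over the two directions $b=\pm\lambda a_1$. Hence no test exceeds \eqref{eq:are} in all directions.
\item[(iii)] In cases (a) and (b), let $X$ depend on $L$ in any way, with $EQ_{12}>0$. Then $\widetilde\kappa\to\kappa$ in probability, and the corrected test is consistent whenever $\kappa\ne0$.
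\end{itemize}
\end{theorem}

The proof also shows that if $\sigma_1=0<\varphi$, the original test has limiting power $\alpha$ in every direction. So the condition $\sigma_1>0$ excludes no test that has local power.

The following two models illustrate \eqref{eq:are} for the product-moment test of Example \ref{ex:pearson}. The calculations are in Appendix B.
\begin{itemize}
\item Model 1 (M1): $L$, $X-L$ and $C-L$ are independent and exponential, with rates $1$, $p$ and $1-p$.
\item Model 2 (M2): $L$, $X$ and $C$ are independent, and $L$ is uniform on $[0,1]$. The time $C$ is bounded and exceeds $2$, with mean $3$ and variance $v$. With probability $1/2$, $X$ is uniform on $(1,2)$; otherwise it lies beyond the support of $C$.
\end{itemize}
Under M1 the efficiency is $(10+26p)/(10+13p+13p^2)$, as evaluated in Table \ref{tab}. Under M2 it is at least $1+v/16$, and $v$ can be arbitrarily large.

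\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\hline
Censored fraction $1-p$&0&0.2&0.4&0.6&0.8\\
Relative efficiency&1&1.072&1.139&1.181&1.159\\
\hline
\end{tabular}
\caption{Efficiency of the corrected product-moment test relative to the original one under M1. The values do not depend on the direction of the alternative.}\label{tab}
\end{table}

\section{Concluding remarks}\label{sec:end}

Deleting the censoring increments frees the class of Choi et al.\ (2019) from Assumption \ref{A3}. A preliminary test of the relation between censoring and truncation is no longer needed, because the corrected test has at least as much local power even when (3B) is known to hold.

Some limitations remain. Outside Assumption \ref{A3}, unbounded kernels need the envelope in (b), which is stronger than square integrability. We do not claim that the exponent in \eqref{eq:BE} is optimal. For degenerate measures we have the bound \eqref{eq:guard} but no limit law. Like the original tests, the corrected tests are directional. Tied exit times are excluded, and we have not examined small samples by simulation.

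\section*{Appendix}
\subsection*{A. Proofs of the main results}

The symbol $\lesssim$ hides an absolute constant, and $\|\cdot\|_2$ is the $L^2$ norm. For a signed measure, $\|\cdot\|$ is the total mass of its absolute value. A superscript $-q$ means that subject $q$ is deleted from the sample, including from the kernel.

Write $(C_1)$ for $H_0$ and $(C_0)$ for (3B). Under $(C_e)$ and Assumption \ref{A1}, the processes
\[
M_i^e(t)=D_i^e(t)-\int_0^tY_i\,d\Gamma_e,\qquad D_i^e(t)=I(T_i\le t,\delta_i=e),
\]
are orthogonal square-integrable martingales with predictable variations $\int_0^tY_i\,d\Gamma_e$ (Andersen et al., 1993, Chapters II--III). The filtration is generated by all entry times and by the exits observed so far. In particular, if the right side below is finite, $\int f(L_1,t)\,dM_1^e(t)$ has mean zero and
\begin{equation}\label{eq:iso}
E\Big\{\int f(L_1,t)\,dM_1^e(t)\Big\}^2=E\{I(\delta=e)f(L,T)^2\}.
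\end{equation}
If both conditions hold, integrals against $M_1^0$ and $M_1^1$ are uncorrelated. We also use the Efron--Stein inequality: if $Z$ is a function of independent variables and $Z_q$ does not involve the $q$th variable, then $\var Z\le\sum_qE(Z-Z_q)^2$.

\begin{proof}[{\bf Proof of \eqref{eq:split}}]
Fix a pair with $Q_{ij}=1$. Put $f(u)=k(L_i,L_j,T_i,u)$ and $\wh F_tf=\int f\,d\wh F_t$. For consecutive exit times $s<t$ in $[T_i,T_j]$, \eqref{eq:F} gives
\[
\wh F_tf-\wh F_sf=-\{f(t)-\wh F_tf\}/Y(t).
\]
Summing these equations and adding $f(T_j)-\wh F_{T_j}f$ yields
\[
K_{ij}=\wh F_{T_i}f+\sum_{r:\,T_i<T_r\le T_j}\Big\{I(r=j)-\frac1{Y(T_r)}\Big\}\{f(T_r)-\wh F_{T_r}f\}.
\]
Now sum over the pairs with $Q_{ij}=1$. The first terms give $\sum_i\delta_i(\wh a_1-\wh a_0)(L_i,T_i)$. The other terms give
\[
\sum_r\sum_jY_j(T_r)\Big\{I(r=j)-\frac1{Y(T_r)}\Big\}\wh\Delta(L_j,T_r)=\sum_r\wh a_0(L_r,T_r).\qedhere
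\]
\end{proof}

\begin{lemma}\label{lem:del}
For any sample with distinct exit times and any $t$, the numbers $d_q=\|\wh F_t-\wh F_t^{-q}\|$ satisfy
\[
d_q\le\frac6{Y(t)+1},\qquad\sum_qd_q^2\le\frac{24}{Y(t)+1}.
\]
\end{lemma}

\begin{proof}
Let $m=\#\{j:L_j<t<T_j\}$. If $m=0$, every $d_q$ is zero. Otherwise $Y(t)+1\le3m$, so it suffices to prove that $d_q\le2/m$ and $\sum_qd_q^2\le8/m$. Increasing the entry times by small amounts changes none of the measures. We may therefore take the entry times to be distinct from each other, from $t$, and from the exit times.

Put $\mu=m\wh F_t$, $n_j=Y(L_j+)$ and $w(u)=\prod_{j:\,t<L_j<u}(1-1/n_j)$. We claim that
\[
\mu[u,\infty)=w(u)Y(u),\qquad u>t.
\]
Both sides equal $m$ just after $t$. Both are multiplied by $1-1/Y(T_r)$ as $u$ passes an exit time $T_r$, and neither changes as $u$ passes an entry time. This proves the claim, which gives
\begin{equation}\label{eq:w}
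\mu\{T_r\}=w(T_r),\qquad T_r>t.
\end{equation}
The same argument applies when $m=0$.

If $T_q\le t$, then $d_q=0$. Suppose next that $L_q<t<T_q$. Deleting $q$ removes no factor from $w$ and increases no $n_j$. Hence $\mu^{-q}\le\mu$ by \eqref{eq:w}. The total masses are $m-1$ and $m$, so $\|\mu-\mu^{-q}\|=1$. Since $m(\wh F_t-\wh F_t^{-q})=\mu-\mu^{-q}-\wh F_t^{-q}$, we obtain $d_q\le2/m$. These $m$ subjects contribute at most $4/m$ to $\sum_qd_q^2$.

Finally, suppose that $L_q>t$. The measures $\mu$ and $\mu^{-q}$ agree up to $L_q$, and both put mass $z=w(L_q)(n_q-1)\le m$ beyond it. Their restrictions to $(L_q,\infty)$ are $z\wh F_{t'}$ and $z\wh F_{t'}^{-q}$, where $t'$ lies just after $L_q$. The preceding case, applied at $t'$, gives
\[
m\,d_q\le2z/n_q=2w(L_q+)\le2 .
\]
Furthermore,
\[
w(L_q+)^2\le w(L_q)\,z/n_q\le m\,w(L_q)/n_q=m\{w(L_q)-w(L_q+)\}.
\]
The decrements of $w$ sum to at most one. So these subjects also contribute at most $4/m$.
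\end{proof}

\begin{lemma}\label{lem:lin}
Let the kernel be $B$-stable and let $(C_e)$ hold. Put $\bar a(l,t)=E\wh a_e^{-1}(l,t)$, where subject $1$ is deleted, and $\psi_i=\int\bar a(L_i,t)\,dM_i^e(t)$. Then
\begin{gather}
\Big\|U_e-\sum_i\psi_i\Big\|_2\lesssim Bn\log n,\label{eq:lin}\\
E\sum_iI(\delta_i=e)(\wh a_e-\bar a)^2(L_i,T_i)\lesssim B^2n^2\log n.\label{eq:l2}
\end{gather}
\end{lemma}

\begin{proof}
We drop the index $e$ from $\wh a$, $D$, $M$ and $\Gamma$. Every subsample has $|\wh a|\le5Bn$.

\emph{Step 1: deleting one subject.} Consider any subsample. Let $N(l,t)$ be the number of its exits in $(l,t)$. Put $N_j(t)=N(L_j,t)$, and let $\bar N(t)$ be the average of the $N_j(t)$ over the risk set. Then $|\wh\Delta(l,t)|\le2BN(l,t)$.

Deleting $q$ removes at most one term of $\wh\Delta$, changes the kernel, and changes $\wh F_t$. Hence
\[
|\wh\Delta-\wh\Delta^{-q}|(l,t)\le2B+2B+BN(l,t)d_q .
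\]
In the same way, the last sum in \eqref{eq:scores} changes by at most $2B+BY(t)d_q\le8B$. Dropping $q$ from the risk-set average of the $\wh\Delta(L_j,t)$ changes that average by at most $6BY_q(N_q+\bar N)/(Y+1)$. The average of the $N_j$ over the reduced risk set is at most $2\bar N$. Altogether,
\[
|\wh a-\wh a^{-q}|(l,t)\lesssim B\Big[1+\{N(l,t)+\bar N(t)\}d_q+Y_q(t)\frac{N_q(t)+\bar N(t)}{Y(t)+1}\Big].
\]
Square this and sum over $q$. Using Lemma \ref{lem:del}, $N\le n$ and $\sum_qY_qN_q=Y\bar N$, we get
\[
\sum_q(\wh a-\wh a^{-q})^2(l,t)\lesssim B^2n\Big\{1+\frac{N(l,t)+\bar N(t)}{Y(t)+1}\Big\}.
\]
In the full sample, define $u_i(t)=Y_i(t)[1+\{N_i(t)+\bar N(t)\}/Y(t)]$. Apply the first bound to the full sample and the second to the sample without $i$. Whenever $Y_i(t)=1$, this gives
\begin{equation}\label{eq:stab}
|\wh a-\wh a^{-i}|(L_i,t)\lesssim Bu_i(t),\qquad
\sum_{q\ne i}(\wh a^{-i}-\wh a^{-i,-q})^2(L_i,t)\lesssim B^2n\,u_i(t).
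\end{equation}

\emph{Step 2: small risk sets.} Let $Z=\sum_i\int u_i\,dD_i$ and $\widetilde Z=\sum_i\int u_i\,d\Gamma$. We show that
\begin{equation}\label{eq:Z}
\|Z\|_2+\|\widetilde Z\|_2\lesssim n\log n .
\end{equation}
Put $u_i'=Y_i(1+2N_i/Y)$ and $Z'=\sum_i\int u_i'\,dD_i$. Fix an exit time $T_r$ and consider the subjects with $L_i<T_r<T_i$. The one with the $j$th largest exit time has $Y(T_i)\ge j$. Therefore
\[
Z'\le n+2\sum_r\ \sum_{i:\,L_i<T_r<T_i}\frac1{Y(T_i)}\le n+2n(1+\log n).
\]
The processes $u_i$ and $u_i'$ are predictable and at most $3n$, and $\sum_iu_i=\sum_iu_i'$. So $Z-\widetilde Z$ and $Z'-\widetilde Z$ are martingale integrals. Each has mean zero and second moment at most $3nE\widetilde Z=3nEZ'$. This proves \eqref{eq:Z}.

\emph{Step 3: linearization.} By \eqref{eq:center}, $U_e=\sum_i\int\wh a(L_i,t)\,dM_i(t)$, with the integrals taken pathwise. Let $\xi_i=\int(\wh a^{-i}-\bar a)(L_i,t)\,dM_i(t)$. By \eqref{eq:stab},
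\begin{equation}\label{eq:loo}
\Big|U_e-\sum_i\psi_i-\sum_i\xi_i\Big|\lesssim B(Z+\widetilde Z).
\end{equation}
Put $\gamma=E\{I(\delta_1=e)(\wh a^{-1}-\wh a^{-1,-2})^2(L_1,T_1)\}$. Exchangeability and \eqref{eq:stab} give $n(n-1)\gamma\lesssim B^2nEZ$, so $\gamma\lesssim B^2\log n$. Apply \eqref{eq:iso} given $O_2,\dots,O_n$, and then the Efron--Stein inequality given $O_1$. This yields
\begin{equation}\label{eq:xi}
E\xi_1^2=E\{I(\delta_1=e)(\wh a^{-1}-\bar a)^2(L_1,T_1)\}\le(n-1)\gamma .
\end{equation}
For $i=1,2$, let $\xi_i'$ be $\xi_i$ with $\wh a^{-1,-2}$ in place of $\wh a^{-i}$. Both $\xi_i$ and $\xi_i'$ have mean zero given all observations other than $O_i$. Also, $\xi_1'$ does not involve $O_2$, and $\xi_2'$ does not involve $O_1$. Hence $E\xi_1'\xi_2=E\xi_1\xi_2'=E\xi_1'\xi_2'=0$. By the Cauchy--Schwarz inequality and \eqref{eq:iso},
\[
E\xi_1\xi_2=E(\xi_1-\xi_1')(\xi_2-\xi_2')\le\gamma .
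\]
Thus $E(\sum_i\xi_i)^2\le2n^2\gamma$. Together with \eqref{eq:Z} and \eqref{eq:loo}, this proves \eqref{eq:lin}.

Finally, \eqref{eq:stab} and $u_i\le3n$ give $\sum_iI(\delta_i=e)(\wh a-\wh a^{-i})^2(L_i,T_i)\lesssim B^2nZ$. Together with \eqref{eq:Z} and \eqref{eq:xi}, this proves \eqref{eq:l2}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:unif}}]
Apply Lemma \ref{lem:lin} with $e=1$. Put
\[
\beta=Bn\log n,\qquad\tilde s^2=\sum_i\delta_i\bar a(L_i,T_i)^2,\qquad s^2=E\tilde s^2=nE\psi_1^2 .
\]
The triangle inequality in $\mathbb R^n$ and \eqref{eq:l2} give $\|\wh s-\tilde s\|_2\lesssim\beta$. Since $\var(\tilde s^2)\le(5Bn)^2s^2$ and $s|\tilde s-s|\le|\tilde s^2-s^2|$, we also have $\|\tilde s-s\|_2\le5Bn$. Therefore
\begin{equation}\label{eq:s}
\|\wh s-s\|_2+|s_n-s|\lesssim\beta .
\end{equation}
Let $\epsilon=\beta/s_n$. Inequality \eqref{eq:BE} is trivial unless $\epsilon$ is below a small absolute constant, and then $s\ge s_n/2$.

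We have $|\psi_1|\le5Bn(1+\mathcal E)$, where $\mathcal E=\Gamma_1(X_1)-\Gamma_1(L_1)$ is standard exponential. Splitting at $\mathcal E=\log n$ gives $nE|\psi_1|^3\lesssim\beta s^2+\beta^3$. By the Berry--Esseen theorem, the distribution function of $\sum_i\psi_i/s$ differs from $\Phi$ by at most a constant times $nE|\psi_1|^3/s^3\lesssim\epsilon$.

By \eqref{eq:lin}, \eqref{eq:s} and Chebyshev's inequality, both $|U_1-\sum_i\psi_i|$ and $|\wh s-s|$ are at most $\epsilon^{2/3}s$ outside an event of probability $\lesssim\epsilon^{2/3}$. Since $(1+|x|)\Phi'(x)$ is bounded, \eqref{eq:BE} follows.

If $s_n\ge\tau\beta/2$, then \eqref{eq:guard} follows from \eqref{eq:BE}. Otherwise \eqref{eq:s} gives
\[
\pr(\wh s\ge\tau\beta)\le\pr(|\wh s-s_n|\ge\tau\beta/2)\lesssim\tau^{-2}.\qedhere
\]
\end{proof}

Below, \emph{clipping} a kernel at $b$ means replacing $k$ by $\max\{-b,\min(k,b)\}$. This preserves skew-symmetry and (3A).

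\begin{lemma}\label{lem:limit}
Almost surely $y(T)>0$, and $F_t$ is a probability whenever $y(t)>0$. In case (a),
\[
n^{-1}\wh a_e(L_1,T_1)\to a_e(L_1,T_1)\quad\text{in probability},\qquad e=0,1.
\]
The same holds in case (b) if $\wh a_e$ is computed from $k$ clipped at any levels $B_n\to\infty$.
\end{lemma}

\begin{proof}
For rational $r<t$ we have $y(t)\ge\pr(L<r,T\ge t)$. This lower bound, evaluated at $t=T$, is positive almost surely on $\{L<r<T\}$. Hence $y(T)>0$ almost surely.

Let $H$ be the law of $T$, which is continuous, and fix $t$ with $y(t)>0$. For $v\le u$ we have $y(v)\le y(u)+H(v,u]$. It follows that
\begin{equation}\label{eq:A}
A(t,u]\ge\int_t^u\frac{H(dv)}{y(u)+H(v,u]}=\log\frac{y(u)+H(t,u]}{y(u)}\ge\log\frac{y(t)}{y(u)} .
\end{equation}
If $A(t,u]<\infty$, then $y(u)>0$, and so $y$ is bounded away from zero just to the right of $u$. Also $y(u)\to0$ as $u\to\infty$. Thus $u\mapsto A(t,u]$ increases continuously from $0$ to $\infty$, and $F_t$ is a probability. Its density with respect to $H$ is $\rho(u)=e^{-A(t,u]}/y(u)$ for $u>t$. By \eqref{eq:A}, $\rho\le1/y(t)$.

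Condition on $O_1$, with $(L_1,T_1)=(l,t)$ and $y(t)>0$. Let $\wh H$ be the empirical law of the exit times, and let $\wh\rho=d\wh F_t/d\wh H$. By \eqref{eq:w}, $\wh\rho\le n/\{Y(t)-1\}$, and this bound tends to $1/y(t)$.

Given $\eta\in(0,1)$, choose $v$ with $F_t(v,\infty)=\eta$. By \eqref{eq:A}, $y\ge\eta y(t)$ on $(t,v]$. Since $Y/n\to y$ uniformly, we have, uniformly in $u\in(t,v]$,
\[
-\sum_{q:\,t<T_q<u}\log\{1-1/Y(T_q)\}=\int_t^u\frac{d\wh H}{y}+o(1)\to A(t,u]
\]
almost surely. So $\wh\rho-\rho\to0$ uniformly over the exit times in $(t,v]$. The $\wh H$-integrals of $\wh\rho$ and $\rho$ over $(v,\infty)$ both tend to $\eta$. As $\eta$ is arbitrary, $\int|\wh\rho-\rho|\,d\wh H\to0$. In case (b), boundedness of the densities and integrability of $G(T)$ then give
\begin{equation}\label{eq:rho}
\int(1+G)\,|\wh\rho-\rho|\,d\wh H\to0 .
\end{equation}

By \eqref{eq:scores}, $n^{-1}\wh a_e(l,t)$ is a sum of at most five averages of kernel values, each over at most three indices. The weights are products of indicators, $n/Y(t)$ and $\wh\rho(T_r)$. In case (b), the envelope and \eqref{eq:rho} let us replace $\wh\rho$ by $\rho$. For any fixed $b$, the clipping error is eventually bounded by the corresponding averages of $|k|I(|k|>b)$, whose limits vanish as $b\to\infty$. The law of large numbers for $V$-statistics, which applies because of the envelope, now gives the limit $a_e(l,t)$.

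This argument covers every fixed bounded kernel. In case (a) it remains to replace $k_n$ by $k$. The weights above are $O_p(1)$, and the corresponding averages of $|k_n-k|$ tend to zero in mean, by exchangeability and bounded convergence.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
\emph{Case (a).} Lemma \ref{lem:limit}, bounded convergence and \eqref{eq:l2} show that, under $(C_e)$,
\[
E\{I(\delta=e)(\bar a/n-a_e)^2(L,T)\}\to0 .
\]
By \eqref{eq:iso} and \eqref{eq:lin},
\begin{equation}\label{eq:rep}
n^{-3/2}U_e=n^{-1/2}\sum_i\int a_e(L_i,t)\,dM_i^e(t)+o_p(1).
\end{equation}
Lemma \ref{lem:limit} also shows that $n^{-3}\wh s^{\,2}-n^{-1}\sum_i\delta_ia_1(L_i,T_i)^2\to0$ in mean. Hence
\begin{equation}\label{eq:var}
n^{-3}\wh s^{\,2}\to\sigma_1^2\quad\text{in probability}.
\end{equation}
The central limit theorem completes this case.

\emph{Case (b).} Clip $k$ at $B_n=n^{1/p}$. The moment condition gives $\max_i\{G(L_i)+G(T_i)\}=o_p(B_n)$. So, with probability tending to one, clipping changes neither $U_1$ nor $\wh s$. For the clipped kernel, Lemma \ref{lem:limit} and Fatou's lemma give $\liminf n^{-3}s_n^2\ge\sigma_1^2>0$. Since $p>2$, the right side of \eqref{eq:BE} tends to zero.

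\emph{Case (c).} Put $\wh s_e^{\,2}=\sum_iI(\delta_i=e)\wh a_e(L_i,T_i)^2$. We first prove that
\begin{equation}\label{eq:contr}
\max(EU_e^2,\ E\wh s_e^{\,2})\le4n^3EK_{12}^2,\qquad e=0,1.
\end{equation}
If $EK_{12}=0$, then $EU^2\le4n^3EK_{12}^2$, because terms with disjoint indices are independent.

Under (3A), write $k=k(l,l',s)$. Skew-symmetry gives
\[
EK_{12}=\int E\{Y_1(s)Y_2(s)k(L_1,L_2,s)\}\,\Gamma_1(ds)=0 .
\]
Moreover $\wh a_0(L_i,T_i)=0$ and $\delta_i\wh a_1(L_i,T_i)=\sum_jK_{ij}$. So \eqref{eq:contr} follows, using the Cauchy--Schwarz inequality for $\wh s_1$.

Under (3B),
\[
\pr(T\in dt,\delta=e\mid L=l)=I(l<t)\,\frac{S_0(t)S_1(t)}{S_0(l)S_1(l)}\,\Gamma_e(dt).
\]
Condition on the entry times and on the unordered set of pairs $(T_i,\delta_i)$. By this factorization, all assignments of the pairs to subjects that respect $L<T$ are equally likely. Assign the pairs in increasing order of time. The number of choices at each step does not depend on earlier choices, so each choice is uniform on the current risk set. The functions $\wh a_e(\cdot,t)$ at that step are determined by the conditioning and the earlier choices. By \eqref{eq:center}, the terms in \eqref{eq:split} are therefore martingale differences. Consequently
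\[
EU=0,\qquad EU_e^2=E\wh s_e^{\,2},\qquad EU^2=EU_0^2+EU_1^2,
\]
and \eqref{eq:contr} follows.

Now let $k^{(m)}$ be $k$ clipped at $m$, with population scores $a_e^{(m)}$. Apply \eqref{eq:contr} and Lemma \ref{lem:limit} to $k^{(m)}-k^{(m')}$. This shows that $I(\delta=e)a_e^{(m)}(L,T)$ is a Cauchy sequence in $L^2$.

Its limit is $I(\delta=e)a_e(L,T)$. Indeed, under (3A), $a_0=0$ and $\delta_1a_1(L_1,T_1)=E(K_{12}\mid O_1)$. Under (3B), $F_t$ is the law of $T$ given $L=l$ and $T>t$, for $l<t$, and the law of $L$ given $L<t\le T$ is its law given $T=t$. Each integral defining $a_e(L,T)$ is then bounded absolutely by a conditional expectation of $|K_{12}|$. These are finite almost surely, so dominated convergence applies.

Finally, $U_e$ and $\wh a_e$ are linear in the kernel. Apply case (a) to $k^{(m)}$ and \eqref{eq:contr} to $k-k^{(m)}$, and let $m\to\infty$. This gives \eqref{eq:var} and \eqref{eq:rep} for $k$, the latter for $e=1$ and, under (3B), also for $e=0$.
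\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:power}}]
(i) Under (3B), case (b) is contained in case (c). So \eqref{eq:rep} holds for both $e=0$ and $e=1$, and \eqref{eq:var} holds. The two integrals are uncorrelated, so $n^{-3/2}U$ has the null limit $N(0,\sigma_0^2+\sigma_1^2)$. For the fixed kernel $k$, the central limit theorem for $U$-statistics identifies this variance with $\varphi$.

The log likelihood ratio of $H_1^n$ to the null law is
\begin{align*}
&\sum_i\Big[\delta_i\log\{1+n^{-1/2}b_n(L_i,T_i)\}-n^{-1/2}\int Y_i(t)b_n(L_i,t)\,\Gamma_1(dt)\Big]\\
&\qquad=n^{-1/2}\sum_i\int b(L_i,t)\,dM_i^1(t)-\tfrac12E\{\delta b(L,T)^2\}+o_p(1).
\end{align*}
It is jointly asymptotically normal with $n^{-3/2}U_1$ and $n^{-3/2}U_0$, and its limiting covariances with them are $\theta$ and $0$. By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), the limiting means under $H_1^n$ are these covariances, and the variances are unchanged. Contiguity preserves \eqref{eq:var}. This gives both limits, and \eqref{eq:are} is the ratio of their squared means. If $\sigma_0=0$, then \eqref{eq:rep} gives $U_0=o_p(n^{3/2})$.

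(ii) By the same expansion, the average of the two likelihood ratios is
\[
R_n=r(U_1/\wh s)+o_p(1),\qquad r(z)=e^{-\lambda^2\sigma_1^2/2}\cosh(\lambda\sigma_1z).
\]
The $R_n$ are nonnegative, and they and their limit in law have mean one. Hence they are uniformly integrable. Let $\phi_n^*$ be the corrected test and $\phi_n$ a competitor. Since $r$ increases with $|z|$,
\[
\liminf E\big[(\phi_n^*-\phi_n)\{R_n-r(z_{\alpha/2})\}\big]\ge0 .
\]
Also $\liminf E(\phi_n^*-\phi_n)\ge0$. Therefore $\liminf E\{(\phi_n^*-\phi_n)R_n\}\ge0$, which is the claim.

(iii) Lemma \ref{lem:lin} with $e=0$ does not use $H_0$. It gives $\|U_0\|_2\lesssim Bn^{3/2}$, and always $\wh s\le5Bn^{3/2}$. Take $B$ fixed in case (a), and clip at $B=n^{1/p}$ in case (b). In both cases $U_0$ and $\wh s$ are $o_p(n^2)$. Since $n^{-2}U\to EK_{12}$ and $n^{-2}V_n\to EQ_{12}$ in probability, both assertions follow.
\end{proof}

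\subsection*{B. Calculations for the examples}

\emph{Example \ref{ex:general}.} Let $W^\pi$ be $W$ with the $l$'s permuted by $\pi$ and the $x$'s left in place. The average of the $W^\pi$ is symmetric in the $l$'s and in the $x$'s separately, and it has mean zero under every product law. For finitely supported marginals, this mean is a homogeneous polynomial in each of the two probability vectors. Comparing coefficients shows that the average vanishes identically. So $W=(m!)^{-1}\sum_\pi(W-W^\pi)$.

Write each $\pi$ as a product of transpositions and telescope. This expresses $W$ as a finite sum of bounded functions, each of which changes sign when a certain two of the $l$'s are exchanged. Multiply by $I(\max l_i<\min x_i)$, relabel each term so that these two subjects come first, and symmetrize over the first two subjects. We obtain a bounded $W^*$ that is skew-symmetric in $(l_1,l_2)$. Its sum over ordered $m$-tuples of distinct subjects equals that of $W\,I(\max l_i<\min x_i)$. Define
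\[
k_J(l,l',s,t)=\frac2{n^{m-2}}\sum W^*\{(l,s),(l',t),(L_{q_3},T_{q_3}),\dots,(L_{q_m},T_{q_m})\},
\]
where the sum is over distinct $q_3,\dots,q_m\in J$ whose exit times differ from $s$ and $t$. On uncensored samples, $n^{m-2}U$ is the required sum over ordered tuples. The rule is $B$-stable with $B=2m\sup|W^*|$, and the law of large numbers for $U$-statistics gives (a).

\emph{Model M1.} The pair $(L,T)$ has density $e^{-t}$ on $0<l<t$, and $\delta$ is independent of it with mean $p$. The law $F_t$ has mean $t+1$. Put
\[
f_1(l,t)=te^{-t}(t/2-l),\qquad f_0(l,t)=e^{-l}(1-l^2/2)+e^{-t}\{(t+1)(l-t/2)-1-t/2\}.
\]
Then $\Delta(l,t)=p\int_l^tf_1(l,s)\,ds$, $a_0=pf_0$ and $a_1=f_1+pf_0$. Integration gives $Ef_1^2=10/729$ and $2Ef_0f_1=Ef_0^2=13/729$. Hence
\[
\sigma_1^2=p(10+13p+13p^2)/729,\qquad\sigma_0^2=13p^2(1-p)/729 .
\]

\emph{Model M2.} All entries precede all exits. With $m(t)=E(T-t\mid T>t)$, we have for $t>1$
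\[
a_0(l,t)=-(l-EL)\,m(t)\,\pr(\delta=1,T<t),\qquad a_1(l,t)=a_0(l,t)-(l-EL)\,m(t)y(t).
\]
At failure times $a_1=-(l-EL)m(t)$ with $0<m(t)\le2$, so $0<\sigma_1^2\le2\var(L)$. At censoring times $m$ is the mean residual life of $C$. Since $E\{m(C)^2\}=\var(C)$ (Efron and Johnstone, 1990), we get $\sigma_0^2=v\,\var(L)/8$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\item Austin, M. D. and Betensky, R. A. (2014). Eliminating bias due to censoring in Kendall's tau estimators for quasi-independence of truncation and failure. \emph{Comput. Statist. Data Anal.} 73, 16--26.
\item Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. \emph{NeurIPS} 33. arXiv:2007.12671.
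\item Chen, C.-H., Tsai, W.-Y. and Chao, W.-H. (1996). The product-moment correlation coefficient and linear regression for truncated data. \emph{J. Amer. Statist. Assoc.} 91, 1181--1186.
\item Chiou, S. H., Qian, J., Mormino, E. and Betensky, R. A. (2018). Permutation tests for general dependent truncation. \emph{Comput. Statist. Data Anal.} 128, 308--324.
\item Choi, Y.-G., Tsai, W.-Y. and Paik, M. C. (2019). A general class of quasi-independence tests for left-truncated right-censored data. \emph{Statist. Sinica} 29, 789--808. Numbering follows arXiv:1709.03555.
\item Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. \emph{Ann. Statist.} 18, 38--62.
\item Efron, B. and Petrosian, V. (1992). A simple test of independence for truncated data with applications to redshift surveys. \emph{Astrophys. J.} 399, 345--352.
\item Emura, T. and Wang, W. (2010). Testing quasi-independence for truncation data. \emph{J. Multivariate Anal.} 101, 223--239.
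\item Fern\'andez, T., Xu, W., Ditzhaus, M. and Gretton, A. (2020). A kernel test for quasi-independence. \emph{NeurIPS} 33. arXiv:2011.08991.
\item Jones, M. P. and Crowley, J. (1992). Nonparametric tests of the Markov model for survival data. \emph{Biometrika} 79, 513--522.
\item Kumar, R., Lokshtanov, D., Vassilvitskii, S. and Vattani, A. (2013). Near-optimal bounds for cross-validation via loss stability. \emph{Proc. 30th ICML}.
\item Mammen, E. and Nielsen, J. P. (2007). A general approach to the predictability issue in survival analysis with applications. \emph{Biometrika} 94, 873--892.
\item Martin, E. C. and Betensky, R. A. (2005). Testing quasi-independence of failure and truncation times via conditional Kendall's tau. \emph{J. Amer. Statist. Assoc.} 100, 484--492.
\item Prentice, R. L. and Marek, P. (1979). A qualitative discrepancy between censored data rank tests. \emph{Biometrics} 35, 861--867.
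\item Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology: Methodological Issues}, 297--331. Birkh\"auser.
\item Tenzer, Y., Mandel, M. and Zuk, O. (2022). Testing independence under biased sampling. \emph{J. Amer. Statist. Assoc.} 117. arXiv:1912.05769.
\item Tsai, W.-Y. (1990). Testing the assumption of independence of truncation time and failure time. \emph{Biometrika} 77, 169--177.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}}

\end{document}
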